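\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Tracking the gradients with approximate Hessians:\\The optimal number of passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithms, how fast a finite sum can be minimized when gradients are tracked with approximate Hessians. We first state a condition on the tracking error which contains the hypotheses of Gower, Le Roux and Bach and applies to arbitrary components. We then propose a method which regularizes the objective by a contracted copy of itself. Under their hypotheses it reduces $N+L/\mu$ to $N+\sqrt{NL/\mu}$, and it needs no restriction on the radius or on the Hessian error. Finally, we prove a matching lower bound under our condition for all randomized algorithms. The optimal complexity has a new term, proportional to $N^{13/17}$, in which the tracking error and the variation of the curvature multiply.
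\end{abstract}

\section{Introduction}
We consider the minimization of an average of $N$ losses over a compact convex set $\Theta\subset\R^d$,
\[
\theta_*=\arg\min_{\theta\in\Theta}F(\theta),\qquad F(\theta)=\frac1N\sum_{i=1}^Nf_i(\theta),
\]
where $F$ is $\mu$-strongly convex and $L$-smooth. We count accesses to individual losses, and call $N$ accesses a pass. In the following review we omit logarithmic factors.

SVRG~\cite{svrg} needs $N+L_{\max}/\mu$ gradients when each $f_i$ is convex and $L_{\max}$-smooth. Catalyst~\cite{catalyst} and Katyusha~\cite{kat} need $N+\sqrt{NL_{\max}/\mu}$, which is optimal~\cite{ws}. For nonconvex components that are smooth on average, the factor $\sqrt N$ becomes $N^{3/4}$~\cite{katx,zg}.

SVRG2, due to Gower, Le Roux and Bach~\cite{glb}, corrects the control variate of SVRG with an approximate Hessian. Their Proposition~1 replaces $L_{\max}$ by $L$. It applies to generalized linear models, near the optimum, and when the Hessian error is small.

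A-CIAG~\cite{wai} combines tracking by exact Hessians with momentum, and attains an accelerated rate near the optimum.

For a single function, the optimal dependence on an absolute Hessian error is known~\cite{agafonov}. The error in~\cite{glb} is different: it is averaged over the components, and measured relative to the curvature at the point where the Hessians are formed.

Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:cv} we describe the tracking error by one matrix inequality, which covers the setting of~\cite{glb} as well as the first-order settings above.
\item In Section~\ref{sec:alg} we give a method which evaluates the approximate Hessians along a contracted trajectory. Its memory does not grow with $N$.
\item In Section~\ref{sec:theory} we bound its number of passes, and show that no randomized algorithm does better by more than logarithmic factors.
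\item We also obtain a global rate which extends the best rate for exact Hessians under average smoothness to approximate Hessians.
\end{itemize}

The closest recent work uses exact Hessians. Tsedenov and Kovalev~\cite{tk} prove the near-optimal complexity $N+N^{6/7}\varepsilon^{-2/7}$ for convex $F$ under average second-order smoothness. Zhang, Chen, Li and Zhang~\cite{zclz} treat individual smoothness. We do not improve their exponents for exact Hessians. Our subject is the dependence on the tracking error.

\section{Control variates and their errors}
\label{sec:cv}
An oracle call at $(i,\theta)$, with $\theta\in\Theta$, returns $f_i(\theta)$, $f_i'(\theta)$ and a symmetric matrix $H_i(\theta)$. Given a snapshot $\bar\theta$, SVRG2 uses the control variate $f_i'(\bar\theta)+H_i(\bar\theta)(\theta-\bar\theta)$. Its variance is governed by $f_i''(\theta)-H_i(\bar\theta)$. We assume that, for all $\theta,\bar\theta\in\Theta$,
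\begin{equation}\label{eq:T}
\frac1N\sum_{i=1}^N\big(f_i''(\theta)-H_i(\bar\theta)\big)^2
\preceq \ell\,F''(\theta)+\bar\ell\,F''(\bar\theta)+\delta^2I,
\qquad 0\le\bar\ell\le\ell,\quad \delta\ge0 .
\end{equation}

\textbf{No Hessians:} Take $H_i=0$. Convex $L_{\max}$-smooth components satisfy~\eqref{eq:T} with $\ell=L_{\max}$ and $\bar\ell=\delta=0$. Components whose gradients are $\delta$-Lipschitz in mean square satisfy it with $\ell=\bar\ell=0$.

\textbf{Approximate Hessians:} Suppose that the approximation error and the variation of the Hessians are bounded separately:
\begin{align}
\frac1N\sum_i\big(f_i''(\theta)-H_i(\theta)\big)^2&\preceq\ell_0F''(\theta),\label{eq:B}\\
\frac1N\sum_i\big(f_i''(\theta)-f_i''(\bar\theta)\big)^2&\preceq\|\theta-\bar\theta\|^2\big(M_2^2I+\Lambda F''(\theta)\big).\label{eq:A}
\end{align}
Symmetric matrices satisfy $(X+Y)^2\preceq2X^2+2Y^2$. On a set of diameter $D$ we therefore get~\eqref{eq:T} with
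\begin{equation}\label{eq:conv}
\bar\ell=2\ell_0,\qquad \ell=2\ell_0+2\Lambda D^2,\qquad \delta^2=2M_2^2D^2 .
\end{equation}

\textbf{Generalized linear models:} In~\cite{glb}, $f_i(\theta)=\varphi_i(x_i^\top\theta)$ with $\|x_i\|\le R$, $\varphi_i''\in[\alpha,1]$ and $|\varphi_i'''|\le\beta$. Their assumption on the approximation is~\eqref{eq:B} with $\ell_0=\eta R^2$. Moreover
\[
\big(f_i''(\theta)-f_i''(\bar\theta)\big)^2\preceq\beta^2R^4\|\theta-\bar\theta\|^2x_ix_i^\top,
\]
so~\eqref{eq:A} holds with $M_2=0$ and $\Lambda=\beta^2R^4/\alpha$.

\section{Tracking gradients along a contracted trajectory}
\label{sec:alg}
The difficult term in~\eqref{eq:T} is $\bar\ell F''(\bar\theta)$. A direction can be strongly curved at the snapshot and almost flat at the iterate. Moving in that direction then creates noise which the objective cannot absorb. We supply the missing curvature through the regularizer.

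Write $B_g(u,v)=g(u)-g(v)-g'(v)^\top(u-v)$. Given a center $\theta_0\in\Theta$ and parameters $\sigma\in(0,1]$, $\omega\ge0$ and $\nu>0$, set
\begin{equation}\label{eq:phi}
s(z)=\theta_0+\sigma(z-\theta_0),\qquad \phi(z)=\frac\nu2\|z\|^2+\frac{\omega}{\sigma^2}F(s(z)).
\end{equation}
The Hessian of $\phi$ contains $\omega F''(s(z))$, which changes slowly with $z$ when $\sigma$ is small. We therefore form the matrices $H_i$ at a point $s(z)$. When $\omega\le\sigma$, convexity shows that the second term of $\phi$ adds at most $B_F(\theta_*,\theta_0)$ to $B_\phi(\theta_*,\theta_0)$, so this curvature is cheap.

We use $\phi$ in the contracting proximal method of Doikov and Nesterov~\cite{dn}. For an integer $T\ge1$, step $k$ approximately minimizes
\begin{equation}\label{eq:G}
G_k(z)=A_kF(y_k(z))+B_\phi(z,z_{k-1}),\qquad A_k=1+\frac kT,\qquad y_k(z)=\theta_{k-1}+\frac{z-\theta_{k-1}}{T+k}.
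\end{equation}
Up to a constant, $G_k$ is the average of the functions
\[
g_i(z)=A_kf_i(y_k(z))+\frac\omega{\sigma^2}f_i(s(z))+\frac\nu2\|z\|^2-\phi'(z_{k-1})^\top z .
\]
We track their gradients with the matrices
\begin{equation}\label{eq:K}
K_i=(c_k+\omega)H_i\big(s(z_{k-1})\big)+\nu I,\qquad c_k=\frac1{T(T+k)}.
\end{equation}
Algorithm~\ref{alg:in} is SVRG2 in a suitable metric, and Algorithm~\ref{alg:out} is the outer loop. We write $\Pi_Z^W$ for the projection onto $Z$ in the norm $\|v\|_W^2=v^\top Wv$, and $\Pi_Z$ for the Euclidean projection.

\begin{algorithm}[ht]
\begin{algorithmic}
\State \textbf{Input:} $G=\frac1N\sum_ig_i$, matrices $K_i$, set $Z$, point $\bar z\in Z$, parameters $\lambda,\nu>0$
\State $K=\frac1N\sum_iK_i$, \ $W=2K+2\lambda I$, \ $m=\lceil48(1+\lambda/\nu)\rceil$
\For{each epoch}
 \State Compute $G'(\bar z)$ and set $x_0=\bar z$
 \For{$t=0,\dots,m-1$}
  \State Draw $i$ uniformly and set $v_t=g_i'(x_t)-g_i'(\bar z)+G'(\bar z)+(K-K_i)(x_t-\bar z)$
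  \State $x_{t+1}=\Pi_Z^W\big(x_t-\frac18W^{-1}v_t\big)$
 \EndFor
 \State Draw the new $\bar z$ uniformly from $x_0,\dots,x_{m-1}$
\EndFor
\State Output $\bar z$
\end{algorithmic}
\caption{SVRG2 in the metric $W$}\label{alg:in}
\end{algorithm}

\begin{algorithm}[ht]
\begin{algorithmic}
\State \textbf{Input:} $\theta_{\rm in}\in\Theta$, parameters $T,\sigma,\omega$, a bound $D$ on the diameter of $\Theta$
\State $\rho_0=D/\sqrt T$, \ $\hat\theta=\Pi_\Theta\big(\theta_{\rm in}-F'(\theta_{\rm in})/L\big)$
\For{stage $j=0,1,2,\dots$}
 \State $\nu=\max\{\mu,2^{-j}L\}$, \ $\theta_0=z_0=\hat\theta$, and define $\phi$ by~\eqref{eq:phi}
 \For{$k=1,\dots,64T$}
  \For{$\rho=\rho_0,2\rho_0,4\rho_0,\dots$}
   \State $Z_\rho=\{z\in\Theta:\|z-z_{k-1}\|\le\rho\}$
   \State Run the inner solver on $G_k$ over $Z_\rho$, starting at $z_{k-1}$, to get $\tilde z$
   \State Leave this loop if $\|\tilde z-z_{k-1}\|\le\rho/2$
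  \EndFor
  \State $z_k=\Pi_\Theta\big(\tilde z-G_k'(\tilde z)/(3L)\big)$, \ $\theta_k=y_k(z_k)$
 \EndFor
 \State Draw the new $\hat\theta$ uniformly from $\theta_{32T+1},\dots,\theta_{64T}$
\EndFor
\State Output $\hat\theta$
\end{algorithmic}
\caption{Contracted tracking}\label{alg:out}
\end{algorithm}

Building a Bregman regularizer from the losses is familiar from statistical preconditioning~\cite{spag}. Exploiting the shortness of accelerated proximal steps goes back to~\cite{ms,ball}, and amortizing the inner cost over a fixed schedule appears in~\cite{kg}. What we add is the contracted regularizer~\eqref{eq:phi} together with the choice of snapshot in~\eqref{eq:K}.

\section{Theoretical Analysis and Discussion}
\label{sec:theory}
\textbf{Convergence rates:} All proofs are in the Appendix. We assume the following, with known constants.
\begin{itemize}
\item $\Theta$ has diameter at most $D$. Each $f_i$ is twice continuously differentiable near $\Theta$, and need not be convex.
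\item $\mu I\preceq F''\preceq LI$ on $\Theta$, and $F''$ is $M$-Lipschitz in operator norm, with $M>0$.
\item $\alpha F''(\bar\theta)\preceq F''(\theta)$ for all $\theta,\bar\theta\in\Theta$, with $\alpha\in(0,1]$. The choice $\alpha=\mu/L$ is always valid, and so is the $\alpha$ of a generalized linear model.
\end{itemize}
Put $F_*=F(\theta_*)$, $Q=MD/\mu$ and $b=\bar\ell/(N\mu)$, and define
\begin{equation}\label{eq:P}
P=1+\Big(\frac{\ell}{N\mu}\Big)^{1/2}+\Big(\frac{\delta^2}{N\mu^2}\Big)^{1/4}
+\min\Big\{\Big(\frac{b\ell}{\mu}\Big)^{1/4},\ \Big(\frac b\alpha\Big)^{1/4},\ b^{4/17}Q^{2/17}\Big\}.
\end{equation}

\begin{proposition}\label{prop:up}
Assume~\eqref{eq:T} and let $\varepsilon\in(0,1/2]$. With the parameters of Appendix~\ref{app:up}, Algorithm~\ref{alg:out} returns $\hat\theta$ with
\begin{equation}\label{eq:goal}
\E F(\hat\theta)-F_*\le\varepsilon\,\frac\mu2\|\theta_{\rm in}-\theta_*\|^2\le\varepsilon\big(F(\theta_{\rm in})-F_*\big).
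\end{equation}
It stores $O(d^2)$ numbers, and its expected number of oracle calls is
\[
O\Big(NP\,\log\frac{2PL}{\mu}\,\log\frac{L}{\mu\varepsilon}\Big).
\]
\end{proposition}

Every term of~\eqref{eq:P} is necessary.

\begin{proposition}\label{prop:low}
There is a universal $c>0$ with the following property. Fix any $N,\mu,M,D,\alpha,\ell,\bar\ell,\delta$ as above. In sufficiently high dimension, on the ball $\Theta=\{\|\theta\|\le D/2\}$, there is a distribution over problems satisfying the assumptions and~\eqref{eq:T}, with $\mu$-strongly convex components and $L=O(\mu+\ell+\delta)$, such that every randomized algorithm making at most $cNP$ calls in expectation has
\[
\E\big[F(\hat\theta)-F_*\big]\ge\mu D^2/16 .
\]
In particular,~\eqref{eq:goal} with $\theta_{\rm in}=0$ and $\varepsilon=1/4$ requires $\Omega(NP)$ calls.
\end{proposition}

Under~\eqref{eq:B} and~\eqref{eq:A}, the constants~\eqref{eq:conv} are smaller on small balls. Using this gives a better dependence on a large $D$. Below, $\tilde O$ hides powers of the logarithms of $L/\mu$ and of the displayed bound.

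\begin{proposition}\label{prop:glob}
Assume~\eqref{eq:B} and~\eqref{eq:A}, and put
\[
b_0=\frac{\ell_0}{N\mu},\qquad Y=1+\Big(\frac{M_2^2D^2}{N\mu^2}\Big)^{1/7}+\Big(\frac{\Lambda D^2}{N\mu}\Big)^{1/5}.
\]
Then~\eqref{eq:goal} can be achieved with an expected number of passes
\[
\tilde O\Big(Y+\sqrt{b_0}+\min\big\{(b_0/\alpha)^{1/4}Y^{1/2},\ b_0^{4/17}(QY)^{2/17}\big\}\Big)\log\frac1\varepsilon .
\]
\end{proposition}

\textbf{Difference with SVRG2:} The result of~\cite{glb} requires $\beta^2R^4D^2=O(\alpha L)$ and $\eta R^2=O(\alpha L)$, and gives $O\big((N+L/\mu)\log\frac1\varepsilon\big)$ calls.\footnote{These are the scale-invariant forms of their conditions. They agree with the printed ones after normalizing $R=\beta=1$. The count is the one derived in their appendix.} Under these conditions~\eqref{eq:conv} gives $\ell=O(L)$, $\bar\ell/\alpha=O(L)$ and $\delta=0$. Proposition~\ref{prop:up} then gives
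\[
\tilde O\big(N+\sqrt{NL/\mu}\big)\log\tfrac1\varepsilon
\]
calls, and when $\eta=0$ Proposition~\ref{prop:glob} gives $\tilde O\big(N+N^{4/5}(L/\mu)^{1/5}\big)\log\frac1\varepsilon$. Both propositions also apply when these conditions fail, and to components of any rank.

\textbf{Difference with first-order rates:} For $\bar\ell=0$, the bound $NP$ reduces to the familiar rates of~\cite{kat,katx}. One can force $\bar\ell=0$ by bounding $F''(\bar\theta)$ by $F''(\theta)/\alpha$ or by $F''(\theta)+MDI$, but this loses polynomial factors. For example, take $\ell=\bar\ell=N\mu$, $\delta=0$, $1\le Q\le N$ and $\alpha=1/(1+Q)$. The two substitutions give $Q^{1/2}$ and $Q^{1/4}$ passes, while the optimal number is $Q^{2/17}$.

\textbf{Difference with exact Hessians:} Take $\Lambda=0$, so that $M=M_2$ is valid by Jensen's inequality. For $\ell_0=0$, Proposition~\ref{prop:glob} gives $\tilde O(N+N^{6/7}Q^{2/7})\log\frac1\varepsilon$ calls, the strongly convex counterpart of the rate in~\cite{tk}. Since $Q\le\sqrt NY^{7/2}$, it also shows that the same rate holds with approximate Hessians whenever $\ell_0\le\mu N^{3/4}Y^2$.

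\textbf{Difference with reconditioning:} Algorithm~\ref{alg:in} inverts $W$. This can be avoided. With a multiple of the identity in place of $W$, Proposition~\ref{prop:up} holds with $P+\sqrt{L/(N\mu)}$ in place of $P$ (Appendix~\ref{app:up}). The bound $N+\sqrt{NL/\mu}$ above therefore needs no matrix inversion.

\textbf{Limitations:} We count oracle calls and do not charge for linear algebra or projections. Proposition~\ref{prop:low} concerns the class defined by~\eqref{eq:T}. We do not know whether the last term of Proposition~\ref{prop:glob} is optimal under~\eqref{eq:B} and~\eqref{eq:A}. Nor do we claim optimality for generalized linear models. Their components are one-dimensional, and cutting-plane methods can exploit this to make a nearly linear number of queries, at the price of memory growing with $N$~\cite{dong}.

\section{Conclusion}
Under condition~\eqref{eq:T}, the number of passes needed to minimize a finite sum is given by~\eqref{eq:P}, up to logarithms. An error relative to the curvature at the snapshot can cost polynomially more than the same error relative to the curvature at the iterate, and a contracted copy of the objective reduces this cost as far as possible. Removing the logarithms, adapting to unknown constants and testing the method numerically remain open.

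\appendix
\section{Theoretical Analysis: Proofs}
We use two facts about symmetric matrices. The square of an average is at most the average of the squares, and
\begin{equation}\label{eq:young}
\pm X\preceq\frac{X^2}{2u}+\frac u2I\qquad(u>0).
\end{equation}

\subsection{SVRG2}
\begin{lemma}\label{lem:in}
Let $w$ minimize $G$ on a compact convex set $Z$. Suppose that $\nu I\preceq G''\preceq L_GI$ and $\frac1N\sum_i(g_i''-K_i)^2\preceq\lambda G''$ on $Z$. For $\xi\in(0,1/2]$, Algorithm~\ref{alg:in} started at $z^\circ$ reaches $\E\|\bar z-w\|^2\le\xi\|z^\circ-w\|^2$ after $O\big((N+\lambda/\nu)\log\frac{L_G}{\nu\xi}\big)$ evaluations of $g_i'$ and $K_i$.
\end{lemma}
\begin{proof}
We have $(G''-K)^2\preceq\lambda G''$. By~\eqref{eq:young}, $\pm(G''-K)\preceq\frac12(G''+\lambda I)$. Hence, on $Z$,
\begin{equation}\label{eq:W}
G''+\lambda I\preceq W\preceq\kappa G'',\qquad \kappa=3(1+\lambda/\nu).
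\end{equation}
Let $S(x)=(G'(x)-G'(w))^\top(x-w)$ and $e_i(x)=g_i'(x)-g_i'(w)-K_i(x-w)$. Integrating Hessians along the segment $[w,x]$ gives
\[
\frac1N\sum_i\|e_i(x)\|_{W^{-1}}^2\le S(x),\qquad \|G'(x)-G'(w)\|_{W^{-1}}^2\le S(x),\qquad \|x-w\|_W^2\le\kappa S(x).
\]
The estimate $v_t$ is unbiased, and it depends on $i$ only through $e_i(x_t)-e_i(\bar z)$. Conditionally on the past, therefore, $\E\|v_t-G'(w)\|_{W^{-1}}^2\le3S(x_t)+2S(\bar z)$. Since $w=\Pi_Z^W(w-\frac18W^{-1}G'(w))$ and projections are nonexpansive,
\[
\E\|x_{t+1}-w\|_W^2\le\|x_t-w\|_W^2-\tfrac{13}{64}S(x_t)+\tfrac2{64}S(\bar z).
\]
Summing over $m\ge16\kappa$ steps shows that an epoch multiplies $\E S(\bar z)$ by at most $\frac{64\kappa}{13m}+\frac2{13}<\frac12$. We conclude with $\nu\|x-w\|^2\le S(x)\le L_G\|x-w\|^2$.
\end{proof}

\subsection{The outer loop}
\begin{lemma}\label{lem:out}
Let $0\le\omega\le\max\{\sigma,\alpha\}$ and $\xi=10^{-6}\mu^2/(TL)^2$. Let $w_\rho$ minimize $G_k$ on $Z_\rho$. Suppose that, conditionally on the past, the inner solver returns $\tilde z\in Z_\rho$ with $\E\|\tilde z-w_\rho\|^2\le\xi\|z_{k-1}-w_\rho\|^2$, using at most $\mathcal C\rho/\rho_0$ calls in expectation, where $\mathcal C\ge N$. Then Algorithm~\ref{alg:out} achieves~\eqref{eq:goal} with $O\big(\mathcal CT\log\frac L{\mu\varepsilon}\big)$ calls in expectation.
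\end{lemma}
\begin{proof}
Put $n=64T$. Let $w$ minimize $G_k$ on $\Theta$, let $r_k=\|w-z_{k-1}\|$, and let $e_k=\|\tilde z-w\|$ for the accepted $\tilde z$.

\emph{Search for the radius.} The search ends at the latest when $\rho\ge2D$, so it has at most $3T$ trials. If $\rho<r_k$, then $\|w_\rho-z_{k-1}\|=\rho$. By Markov's inequality such a trial is accepted with probability at most $4\xi$, and in that case $e_k\le\frac32r_k$. If $\rho\ge r_k$, then $w_\rho=w$. Thus, conditionally on the past,
\begin{equation}\label{eq:ek}
\E e_k^2\le27T\xi\,r_k^2\le\frac{\mu^2}{300nL^2}\,r_k^2 .
\end{equation}
A trial with $\rho\ge4r_k$ is rejected with probability at most $\xi\le1/4$. The expected cost of step $k$ is therefore $O(\mathcal C(1+r_k/\rho_0))$.

\emph{One step.} We have $0\preceq G_k''\preceq3LI$, so the projected gradient step gives $\|z_k-w\|\le e_k$. Its optimality condition gives
\[
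G_k'(z_k)^\top(z_k-\theta_*)\le p^\top(z_k-\theta_*),\qquad p=G_k'(z_k)-G_k'(\tilde z)-3L(z_k-\tilde z),
\]
where $\|p\|\le3L\|z_k-\tilde z\|\le6Le_k$. Moreover,
\[
G_k'(z_k)=\frac{F'(\theta_k)}T+\phi'(z_k)-\phi'(z_{k-1}),\qquad
\frac{z_k-\theta_*}T=A_{k-1}(\theta_k-\theta_{k-1})+\frac{\theta_k-\theta_*}T .
\]
Let $\Phi_k=A_k(F(\theta_k)-F_*)+B_\phi(\theta_*,z_k)$. Convexity of $F$ and the three-point identity for $B_\phi$ yield
\[
\Phi_k+\frac1TB_F(\theta_*,\theta_k)+B_\phi(z_k,z_{k-1})\le\Phi_{k-1}+p^\top(z_k-\theta_*).
\]
Since $\phi$ is $\nu$-strongly convex,
\[
p^\top(z_k-\theta_*)\le\frac{\Phi_k}{2n}+\frac n\nu\|p\|^2,\qquad B_\phi(z_k,z_{k-1})\ge\frac\nu4r_k^2-\frac\nu2e_k^2 .
\]
The terms in $e_k^2$ total at most $37nL^2e_k^2/\nu$. By~\eqref{eq:ek}, and conditionally on the center of the stage,
\[
\Big(1-\frac1{2n}\Big)\E\Phi_k+\E\Big[\frac1TB_F(\theta_*,\theta_k)+\frac\nu8r_k^2\Big]\le\E\Phi_{k-1}.
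\]
Since $(1-\frac1{2n})^n\ge\frac12$, it follows that
\begin{equation}\label{eq:tel}
\E\Phi_k\le2\Phi_0\quad(k\le n),\qquad \sum_{k=1}^n\E\Big[\frac1TB_F(\theta_*,\theta_k)+\frac\nu8r_k^2\Big]\le2\Phi_0 .
\end{equation}

\emph{One stage.} Let $\mathcal E(\theta)=F(\theta)-F_*+B_F(\theta_*,\theta)$, so that $\mathcal E(\theta)\ge\mu\|\theta-\theta_*\|^2$. We have
\[
B_F(s(\theta_*),\theta_0)\le\min\{\sigma,\sigma^2/\alpha\}\,B_F(\theta_*,\theta_0).
\]
The first bound is convexity of $B_F(\cdot,\theta_0)$. The second follows from Taylor's formula and the definition of $\alpha$. By the assumption on $\omega$,
\[
\Phi_0\le V:=\mathcal E(\theta_0)+\frac\nu2\|\theta_0-\theta_*\|^2 .
\]
We have $A_k\ge33$ for $k>32T$, and $\theta_k$ is a fixed convex combination of $z_0,\dots,z_k$. So~\eqref{eq:tel} gives, for the output $\hat\theta$ of the stage,
\begin{equation}\label{eq:stage}
\E\,\mathcal E(\hat\theta)\le\frac V8,\qquad \frac\nu2\E\|\hat\theta-\theta_*\|^2\le2V,\qquad \sum_k\E r_k^2\le\frac{16V}\nu .
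\end{equation}

\emph{All stages.} Write $\nu_j,V_j$ for the values at stage $j$, and let $r=\|\theta_{\rm in}-\theta_*\|$. The initial projected gradient step does not increase the distance to $\theta_*$ and leaves a gap of at most $Lr^2/2$. Hence $V_0\le\frac32Lr^2$. By~\eqref{eq:stage},
\[
\E V_{j+1}\le\tfrac18\E V_j+\tfrac12\nu_{j+1}D^2 .
\]
Since $\nu_j\le2\nu_{j+1}$, induction gives $\E V_j\le2\nu_jD^2$. Thus $\sum_k\E r_k^2\le32D^2$ in every stage, and $\sum_k\E r_k/\rho_0=O(T)$ by Cauchy--Schwarz. Each stage costs $O(\mathcal CT)$ calls in expectation.

Finally,~\eqref{eq:stage} always gives $\E V_{j+1}\le3\E V_j$. After $\lceil\log_2(L/\mu)\rceil$ stages we have $\nu_j=\mu$. From then on $V\le\frac32\mathcal E(\theta_0)$, so $\E V_{j+1}\le\frac14\E V_j$. Hence $O(\log\frac L{\mu\varepsilon})$ stages give $\E V_j\le\varepsilon\mu r^2/2$, which implies~\eqref{eq:goal}.
\end{proof}

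\subsection{Proof of Proposition~\ref{prop:up}}\label{app:up}
Choose
\[
T=\lceil P\rceil,\qquad h=\min\Big\{\frac1\alpha,\frac{Q^{1/2}}{T^{1/4}}\Big\},\qquad \sigma=\min\Big\{1,\frac{h\sqrt T}Q\Big\},\qquad \omega=\min\Big\{\frac1{T^2},\frac1h\Big\}.
\]
If $h=1/\alpha$, then $\omega\le\alpha$. Otherwise $\sigma=\min\{1,1/h\}\ge\omega$. So $\omega$ is admissible in Lemma~\ref{lem:out}.

Fix $k$ and $\rho\ge\rho_0$, and let $z\in Z_\rho$. Write $y=y_k(z)$, $s=s(z)$ and $\bar s=s(z_{k-1})$. Then
\[
G_k''(z)=c_kF''(y)+\omega F''(s)+\nu I,\qquad \frac1{65T^2}\le c_k\le\frac1{T^2},
\]
and $g_i''(z)-K_i=c_k(f_i''(y)-H_i(\bar s))+\omega(f_i''(s)-H_i(\bar s))$. By~\eqref{eq:T},
\begin{equation}\label{eq:noise}
\frac1N\sum_i(g_i''(z)-K_i)^2\preceq\frac{2\ell}{T^2}G_k''(z)+\frac4{T^4}\big(\bar\ell F''(\bar s)+\delta^2I\big).
\end{equation}
We bound $F''(\bar s)$ in two ways. This is needed only when $\bar\ell>0$, in which case $\ell>0$.

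First, $\|s-\bar s\|\le\sigma\rho$ and $M\sigma\rho\le\mu h\rho/\rho_0$. Therefore
\[
F''(\bar s)\preceq F''(s)+M\sigma\rho I\preceq\Big(\frac1\omega+\frac{h\rho}{\rho_0}\Big)G_k''(z)\preceq\Big(T^2+\frac{2h\rho}{\rho_0}\Big)G_k''(z).
\]
Second, applying~\eqref{eq:T} to the pairs $(y,\bar s)$ and $(\bar s,\bar s)$ gives
\[
(F''(\bar s)-F''(y))^2\preceq2\ell F''(y)+6\ell F''(\bar s)+4\delta^2I .
\]
Then~\eqref{eq:young} with $u=6\ell+2\delta$ gives $F''(\bar s)\preceq\frac73F''(y)+(6\ell+4\delta)I$.

Together these show that $F''(\bar s)\preceq\chi G_k''(z)$, where
\[
\chi=152T^2+6\min\{h\rho/\rho_0,(\ell+\delta)/\mu\}.
\]
By~\eqref{eq:noise}, Lemma~\ref{lem:in} applies with $\lambda=\nu+2\ell/T^2+4(\bar\ell\chi+\delta^2/\mu)/T^4$. Using $\bar\ell\le\ell$, $\nu\ge\mu$ and $T\ge P$, we get
\[
\frac\lambda{N\nu}=O\Big(1+\frac b{T^4}\min\Big\{\frac{h\rho}{\rho_0},\frac{\ell+\delta}\mu\Big\}\Big).
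\]
There are three cases, according to which entry attains the minimum in~\eqref{eq:P}.
\begin{itemize}
\item For the first entry, $\bar\ell\delta\le\bar\ell\ell+\delta^2$ gives $b(\ell+\delta)/\mu\le3T^4$.
\item For the second, $bh\le b/\alpha\le T^4$.
\item For the third, $bQ^{1/2}\le T^{17/4}$, so again $bh\le T^4$.
\end{itemize}
In every case $\lambda/\nu=O(N\rho/\rho_0)$.

Computing $\phi'(z_{k-1})$ takes one pass. After that, each evaluation of $g_i'$ or $K_i$ takes $O(1)$ calls at points of $\Theta$. The $K_i$ are queried when needed, so only their average is stored. Lemma~\ref{lem:out} with $\mathcal C=O(N\log(2TL/\mu))$ completes the proof. \qed

\textbf{Without inversion.} The proof of Lemma~\ref{lem:in} uses only~\eqref{eq:W} and $m\ge16\kappa$. We may thus take $W=(\nu+2L/T^2+\lambda)I$ and $\kappa=\|W\|/\nu$. The argument above is valid for every integer $T\ge P$, and $\kappa=O(N\rho/\rho_0)$ once we also have $T^2\ge L/(N\mu)$.

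\subsection{Proof of Proposition~\ref{prop:low}}
It suffices to treat each term of~\eqref{eq:P} separately. By conditioning on its random seed, we may argue as if the algorithm were deterministic. The first two constructions give bounds of a known type~\cite{ws,zg,sim}. We prove them because we need quadratic instances and unrestricted algorithms. The third uses random directions and flat regions as in~\cite{ws}, and assigns the links of a chain to random components as in~\cite{as}.

\subsubsection{The constant term}
Let $d=N$ and $Na^2=D^2/4$. Take $f_i(\theta)=\frac\mu2\|\theta\|^2-N\mu av_i\theta_i$ with independent uniform signs $v_i$, and $H_i=\mu I$. Then $F(\theta)-F_*=\frac\mu2\|\theta-av\|^2$. Each unqueried index contributes at least $\mu a^2/2$ in expectation. So $N/2$ expected calls leave an expected gap of at least $\mu D^2/16$.

\subsubsection{The terms in $\ell$ and $\delta$}
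Let $m$ be the largest integer with
\[
\lambda:=16\mu m^2\le\max\{\ell/(4N),\delta/(4\sqrt N)\}.
\]
If $m=0$, both terms are $O(1)$. Otherwise let $Nma^2=D^2/4$. Split $\theta$ into $N$ blocks, each consisting of vectors $x_1,\dots,x_m\in\R^p$. Fix a unit vector $v_0$, put $x_0=av_0$, and define
\[
f_i(\theta)=\frac\mu2\|\theta\|^2+\frac{N\lambda}2\sum_{j=1}^m\|U_jx_{j-1}-x_j\|^2,\qquad H_i=\mu I .
\]
Here the $x_j$ belong to block $i$, and the $U_j$ are uniform orthogonal matrices, independent across $j$ and across blocks.

The matrices $f_i''-\mu I$ lie between $0$ and $4N\lambda I$ and have disjoint supports. Their mean square is thus at most $4N\lambda F''$, and also at most $16N\lambda^2I$. So~\eqref{eq:T} holds. Any $M$ and $\alpha$ are valid, and $L=\mu+4\lambda$.

Put $v_j=U_jv_{j-1}$. The point with $x_j=av_j$ in all blocks lies in $\Theta$ and shows that $F_*\le\mu D^2/8$. By Cauchy--Schwarz, a block with $v_m^\top x_m\le a/2$ contributes at least $\lambda a^2/(8m)=2\mu ma^2$ to $F$.

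Fix a block and reveal all the others. A call to this block can be simulated by a forward round, with one product by each $U_j$, and a backward round, with one product by each $U_j^\top$. After $t<m$ rounds, $U_j$ is known on a subspace $S_j$. We may assume that each new query is a unit vector orthogonal to $S_j$ (forward) or to $U_jS_j$ (backward), so that $\dim S_j=t$. Given the history, the $U_j$ are independent and uniform subject to their known restrictions.

Let $\pi_j(t)=\E\|\Pi_{S_j}v_{j-1}\|^2$. Given the history and $v_{j-1}$, the vector $U_j(I-\Pi_{S_j})v_{j-1}$ is uniform on a sphere of $(U_jS_j)^\perp$. Hence every unit vector $q$ determined by the history satisfies
\[
\E(q^\top v_j)^2\le\pi_j(t)+\frac1{p-m}.
\]
A forward query $q$ increases $\pi_j$ by $\E(q^\top v_{j-1})^2$, and a backward query increases it by $\E(q^\top v_j)^2$. By induction, $\pi_j(t)\le(2^t-1)/(p-m)$ whenever $j>t$.

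Consequently, the probability that the block receives fewer than $m/2$ calls and the output has $v_m^\top x_m>a/2$ tends to zero as $p\to\infty$, uniformly over algorithms. With $Nm/8$ expected calls, at most $N/4$ blocks in expectation receive $m/2$ calls or more. For large $p$, at least $N/2$ blocks in expectation therefore have $v_m^\top x_m\le a/2$. Thus $\E F(\hat\theta)\ge\mu D^2/4$, and the expected gap is at least $\mu D^2/8$.

\subsubsection{The mixed term}
In this part $C\ge1$ denotes universal constants.

\textbf{Construction.} Fix a smooth even function $\psi$ with $\psi(0)=0$ and $0\le\psi''\le1$, such that $\psi''=1$ on $[-1,1]$ and $\psi''=0$ outside $[-2,2]$. Then $0\le\psi(x)\le2|x|$. Fix a smooth convex $\zeta$ with $\zeta=0$ on $(-\infty,\frac14]$ and $\zeta'=1$ on $[\frac12,\infty)$. Then $t-\frac12\le\zeta(t)\le t$ for $t\ge0$. Define
\[
\Gamma(x,y)=\zeta\big(\tfrac12(x-y)^2+\psi(x)+\psi(y)\big),\qquad E=\Gamma''-\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
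\]
The function $\Gamma$ is convex and vanishes near $[-\frac14,\frac14]^2$. Outside $[-1,1]^2$ we have $E=\mathrm{diag}(\psi''(x),\psi''(y))$, and inside this square that diagonal matrix is $I$. So $E$ is bounded and Lipschitz, and everywhere
\begin{equation}\label{eq:E}
E^2\preceq C\,\mathrm{diag}(\psi''(x),\psi''(y)).
\end{equation}

For an integer $m\ge1$ and a number $h\ge m^2$, put
\[
\lambda=16\mu m^2,\qquad ma^2=D^2/4,\qquad \tau=a/(200h).
\]
Draw uniform orthonormal vectors $u_1,\dots,u_m\in\R^d$ and, independently, i.i.d.\ uniform indices $i_1,\dots,i_m$. With $x_0=a$ and $x_j=u_j^\top\theta$, define
\begin{align*}
q(\theta)&=\tfrac12\|\theta\|^2+\sum_{j=1}^m\big[\tau^2\psi(x_j/\tau)-\tfrac12x_j^2\big],\\
f_i(\theta)&=\frac\mu2\|\theta\|^2+\mu h\,q(\theta)+N\lambda\tau^2\sum_{j:\,i_j=i}\Gamma(x_{j-1}/\tau,x_j/\tau),\qquad H_i=f_i''-\mu hq'' .
\end{align*}

\textbf{The assumptions hold.} Let $\Psi(\theta)=\sum_j\psi''(x_j/\tau)u_ju_j^\top$. Then $q\ge0$ and $\Psi\preceq q''\preceq I$. So each $f_i$ is $\mu$-strongly convex, and $F''\succeq\mu hq''\succeq\mu h\Psi$.

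For $j\ge2$, let $E_j(\theta)$ be $E(x_{j-1}/\tau,x_j/\tau)$ acting on $\mathrm{span}(u_{j-1},u_j)$. Since $a>\tau$, the corresponding matrix for $j=1$ is $E_1=\psi''(x_1/\tau)u_1u_1^\top$. Then
\[
f_i''(\theta)-H_i(\bar\theta)=\mu hq''(\theta)+N\lambda\sum_{j:\,i_j=i}\big(E_j(\theta)-E_j(\bar\theta)\big).
\]
Terms whose indices $j$ have the same parity act on orthogonal subspaces. By~\eqref{eq:E}, the left side of~\eqref{eq:T} is therefore at most
\[
2\mu^2h^2q''(\theta)+CN\lambda^2\big(\Psi(\theta)+\Psi(\bar\theta)\big)\preceq2\mu hF''(\theta)+\frac{CN\lambda^2}{\mu h}\big(F''(\theta)+F''(\bar\theta)\big).
\]
The same splitting, with $\lambda\le16\mu h$, gives
\[
\|F''\|\le C\mu h,\qquad \|F''(\theta)-F''(\bar\theta)\|\le C\mu h\|\theta-\bar\theta\|/\tau .
\]
So there is a universal $C_0\ge1$ such that all assumptions hold, with $L=O(\ell)$, provided that
\begin{equation}\label{eq:cond}
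m^2\le h,\qquad C_0m^4\le bh,\qquad C_0h\le\min\{\ell/\mu,\ 1/\alpha,\ Q^{1/2}m^{-1/4}\}.
\end{equation}
Let $X$ be the minimum in~\eqref{eq:P}, and take $m=\lfloor X/\sqrt{C_0}\rfloor$. If $m<\max\{1,\sqrt b\}$, then $X=O\big(1+\sqrt{\ell/(N\mu)}\big)$, and the previous constructions suffice. Otherwise $h=C_0m^4/b$ satisfies~\eqref{eq:cond}.

\textbf{The last direction must be found.} At the point $\theta=a\sum_ju_j\in\Theta$,
\[
F(\theta)\le\tfrac12\mu ma^2+(2\mu h+4\lambda)m\tau a\le0.83\,\mu ma^2 .
\]
At any point with $x_m\le a/2$, Cauchy--Schwarz gives
\[
F(\theta)\ge\frac{\lambda a^2}{8m}-\frac{\lambda m\tau^2}2\ge1.9\,\mu ma^2 .
\]
Such a point has gap at least $\mu ma^2=\mu D^2/4$.

\textbf{Finding it takes $\Omega(Nm)$ calls.} Stop the algorithm after $n=\lfloor Nm/8\rfloor$ calls, and run it against the following surrogate oracle. The oracle keeps a counter $k$, initially $0$. On a call $(i,\theta)$, it first increases $k$ by one if $k<m$ and $i=i_{k+1}$. It then answers after deleting all terms with $j>k$ from the sums defining $q$ and $f_i$.

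Call a query, or the output, \emph{good} if $|x_j|\le\tau/4$ for all $j>k$, where $k$ is the counter before the call. At a good query the deleted terms vanish near $\theta$, so the true and surrogate answers agree.

Given the surrogate history and $u_1,\dots,u_k$, each $u_j$ with $j>k$ is uniform on the unit sphere orthogonal to $u_1,\dots,u_k$. By Chebyshev's inequality and a union bound, all queries and the output are good except with probability at most
\[
\frac{4(n+1)mD^2}{\tau^2(d-m)},
\]
which is at most $1/8$ for large $d$.

While the counter equals $k$, the answers reveal nothing about $i_{k+1}$ except that earlier guesses were wrong. So the counter leaves this value within $N/4$ calls with probability at most $1/4$. To reach $m$ within $n$ calls, at least $m/2$ values must be left that quickly. By Markov's inequality this has probability at most $1/2$.

An algorithm with at most $Nm/64$ expected calls exceeds $n$ calls with probability at most $1/8$. With probability at least $1-\frac18-\frac12-\frac18=\frac14$, its output therefore has $x_m\le\tau/4\le a/2$. Its expected gap is at least $\mu D^2/16$. \qed

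The deleted terms vanish on a neighborhood of each good query. The lower bound for the mixed term thus remains valid if the oracle also returns the exact derivatives of $f_i$ of every order.

\subsection{Proof of Proposition~\ref{prop:glob}}
Run Algorithm~\ref{alg:out} with $T=\lceil Y\rceil$, $\sigma=1$ and $\omega=0$. As inner solver use the method of Proposition~\ref{prop:up} with accuracy $\xi$. By strong convexity,~\eqref{eq:goal} implies the guarantee required in Lemma~\ref{lem:out}.

Here $G_k''(z)=c_kF''(y_k(z))+\nu I$, and we approximate $g_i''(z)$ by $c_kH_i(y_k(z))+\nu I$. Put $t=\rho/\rho_0\ge1$. The set $Z_\rho$ has diameter at most $2tD/T^{1/2}$, and its image under $y_k$ has diameter at most $2tD/T^{3/2}$. The subproblem is $\mu$-strongly convex and $3L$-smooth, it admits the same $\alpha$, and its Hessian is $(M/T^3)$-Lipschitz. By~\eqref{eq:conv} and $c_k\le T^{-2}$, its remaining constants can be taken to be
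\[
\bar\ell'=\frac{2\ell_0}{T^2},\qquad \ell'=\bar\ell'+\frac{8\Lambda D^2t^2}{T^5},\qquad \delta'^2=\frac{8M_2^2D^2t^2}{T^7},\qquad Q'=\frac{2tQ}{T^{7/2}} .
\]
Since $T\ge Y$, we have $\Lambda D^2\le N\mu T^5$ and $M_2^2D^2\le N\mu^2T^7$. The quantity~\eqref{eq:P} for the subproblem is therefore
\[
O\Big(t\Big[1+\frac{\sqrt{b_0}}T+\min\Big\{\frac{(b_0/\alpha)^{1/4}}{T^{1/2}},\ \frac{b_0^{4/17}Q^{2/17}}{T^{15/17}}\Big\}\Big]\Big).
\]
Only values $t\le4\sqrt T$ occur. So Lemma~\ref{lem:out} applies with $\mathcal C$ equal to $N$ times the bracket, up to logarithms. Multiplying by $T$ gives the claim. \qed

\end{document}
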